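# The largest bandwidth compatible with the Dvoretzky–Kiefer–Wolfowitz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the empirical distribution function can be smoothed without losing the bound $2e^{-2nt^2}$ on the tails of its uniform error. For a symmetric, compactly supported probability kernel of bounded variation, we construct a data-driven bandwidth for which this bound holds for every distribution, every $n$ and every $t$. Suppose that the distribution has a moment of some positive order, and a density $f$ which is Hölder continuous of a given order greater than $1/2$ and positive at the median $m$. Then the bandwidth is asymptotic to $c\sqrt{\log n/n}/f(m)$. Every $c$ below an explicit constant is attainable, and no $c$ above it is, even if the factor 2 is replaced by a larger one. We also show that no estimator satisfying such a bound for all continuous distributions can have a density converging uniformly to such an $f$ faster than $(\log n/n)^{1/4}$.

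*Keywords:* Confidence band; Data-dependent bandwidth; Distribution function; Dvoretzky–Kiefer–Wolfowitz inequality; Kernel estimator

## 1. Introduction

The empirical distribution function $F_n$ of a random sample $X_1,\dots,X_n$ from $F$ has a guarantee that requires no assumptions. With $\|\cdot\|$ denoting the supremum norm,
$$
\mathbb P(\|F_n-F\|>t)\le 2e^{-2nt^2}\qquad\text{for all }F,\ n\ge1,\ t>0. \tag{1}
$$
This is the inequality of Dvoretzky, Kiefer and Wolfowitz (1956), or DKW inequality, with the sharp constant of Massart (1990). We ask whether the same guarantee is available for the kernel estimator of Nadaraya (1964),
$$
F_{nh}(x)=\frac1n\sum_{i=1}^nL\Big(\frac{x-X_i}{h}\Big)=\int F_n(x-hz)\,dL(z),
$$
where $L$ is a distribution function, $h$ is the bandwidth, and $F_{n0}=F_n$.

The available results fall short of (1). Giné and Nickl (2009) prove an exponential inequality under smoothness conditions on $F$. The uniform in bandwidth theorems of Mason and Swanepoel (2011, 2013) are asymptotic. Chacón and Rodríguez-Casal (2010) assume only that $F$ is continuous and obtain the bound $2e^{-nt^2/2}$, simultaneously for all $h\le h_n\to0$, but for $n$ beyond a threshold that depends on $t$ and $F$. As they point out, Zieliński (2007) had shown that the dependence on $F$ cannot be removed for non-random bandwidths. Zieliński's remedy is to use the smallest spacing of the sample as the bandwidth. The estimate then stays within $O(1/n)$ of $F_n$ and inherits (1) with a shift in $t$, but it hardly smooths: for a bounded density this bandwidth has order $n^{-2}$.

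Theorem 1 below shows that, for the usual compactly supported kernels, a data-driven estimator can satisfy (1) exactly, for all $F$, while using a bandwidth of order $\sqrt{\log n/n}$ at regular distributions. It also shows that no selector can use more, and identifies the critical constant. Theorem 2 gives the corresponding threshold when the inequality is only required for a restricted range of $t$. Theorem 3 shows that the obstruction applies to all estimators and limits the accuracy of their densities. The proofs are in Section 3.

## 2. Main results

Throughout, $L$ has a symmetric density $K$ of bounded variation that vanishes outside $[-1,1]$. Let $\Delta$ be the indicator function of $[0,\infty)$, and put
$$
\sigma^2=\int (L(z)-\Delta(z))^2\,dz .
$$
A *selector* is a sequence of nonnegative measurable functions $\hat h_n$ of $X_1,\dots,X_n$. We study the inequality
$$
\mathbb P(\|F_{n\hat h_n}-F\|>t)\le C_0e^{-2nt^2}. \tag{2}
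$$

The choice $\hat h_n=0$ satisfies (2) with $C_0=2$, so the question is how large $\hat h_n$ can be when $F$ happens to be smooth. Fix $\beta\in(1/2,1]$. Let $\mathcal R_\beta$ be the class of distribution functions that have a finite absolute moment of some positive order, and a density $f$ which is Hölder continuous of order $\beta$ on $\mathbb R$ and positive at the median $m$.

### 2.1. The critical bandwidth

**Theorem 1.** *Let $c_L=1/(18\sqrt3\,\sigma^2)$.*

(i) *For every $0<c<c_L$ there is a selector that satisfies (2) with $C_0=2$ for all distribution functions $F$, all $n\ge1$ and all $t>0$, and such that*
$$
f(m)\,\hat h_n\sqrt{n/\log n}\to c\quad\text{in probability, for every }F\in\mathcal R_\beta .
$$

(ii) *Suppose that a selector satisfies (2), with some finite $C_0$, for all continuous $F$, all $n$ and all $t>0$. Then, for every $c>c_L$ and every $F\in\mathcal R_\beta$,*
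$$
\mathbb P\big(f(m)\,\hat h_n\ge c\sqrt{\log n/n}\big)\to0 .
$$

For the Epanechnikov kernel, $\sigma^2=33/280$ and $c_L\approx0.272$. Part (ii) applies to every selector. In particular, it rules out (2) for any rule that attains, at even one $F\in\mathcal R_\beta$, the order $n^{-1/3}$ suggested by mean squared error calculations (Azzalini, 1981).

**Remark 1.** A natural approach is to keep $F_{n\hat h_n}$ in a tube around $F_n$, as in Hjort and Walker (2001) and Giné and Nickl (2009). If the tube has radius $\xi\le1$, inequality (8) below gives (2) with $C_0=2\exp(6n\xi^{4/3})$. This is never 2. Moreover, at the bandwidths of Theorem 1 the radius must be of order $(\log n/n)^{3/4}$, so this $C_0$ grows like a power of $n$. Our proof has to use the fact that smoothing lowers the peaks of the empirical process, and show that this pays for any bias the data fail to reveal.

**Remark 2.** The selector in (i) depends on $L$, $c$ and $\beta$. It is designed to locate the threshold and is not a practical recommendation: it equals zero below a sample size that does not depend on $F$ or $t$, but which we have not computed. We do not decide the case $c=c_L$.

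### 2.2. A restricted range of confidence levels

Larger bandwidths become possible if (2) is required only for $t\le T_n$, where $0<T_n\le1$. Let $p_n$ be a target value for $f(m)\hat h_n$ such that, for large $n$,
$$
n^{-1/2}\le p_n\le n^{-b}\qquad\text{for some } b>1/(1+2\beta). \tag{3}
$$
Define
$$
\eta_n=\sigma\sqrt{\frac{p_n\log(1/p_n)}{n}},\qquad
\Psi_n=\frac{2}{\log(1/p_n)}\max_{0\le t\le T_n}\Big(4nt\eta_n-\frac49nt^4\Big). \tag{4}
$$

**Theorem 2.** *Assume (3).*

(i) *If $\limsup\Psi_n<1$, there is a selector that satisfies (2) with $C_0=2$ for all $F$, all $n$ and all $0<t\le T_n$, and such that $f(m)\hat h_n/p_n\to1$ in probability for every $F\in\mathcal R_\beta$.*

(ii) *If $\liminf\Psi_n>1$, every selector that satisfies (2) with a finite $C_0$ for all continuous $F$, all $n$ and all $0<t\le T_n$ has $\mathbb P(f(m)\hat h_n\ge p_n)\to0$ for every $F\in\mathcal R_\beta$.*

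**Corollary 1.** *Let $1/(1+2\beta)<b<1/2$ and $c>0$. Consider selectors with $f(m)n^b\hat h_n\to1$ in probability for every $F\in\mathcal R_\beta$. If $c<b/(32\sigma^2)$, there is such a selector for which the band*
$$
F_{n\hat h_n}\pm\sqrt{\log(2/\varepsilon)/(2n)}
$$
*contains $F$ with probability at least $1-\varepsilon$, for all $F$, all $n$ and all $\varepsilon\in(0,1)$ with $\varepsilon\ge2\exp(-cn^b\log n)$. If $c>b/(32\sigma^2)$, there is none.*

For $\beta=1$ this covers every exponent $b$ strictly between $1/3$ and $1/2$.

**Remark 3.** Informally, $\eta_n$ is the largest value that $F_{nh}-F_n$ takes by chance in the relevant neighbourhood of the median. A single bump in $F$ that causes a slightly smaller bias cannot be detected. Such a bump multiplies the probability of an error $t$ at its location by $e^{4nt\eta_n}$. Without the bump, that probability is smaller than $e^{-2nt^2}$ by a factor of about $p_n^{1/2}e^{-4nt^4/9}$ at the critical $t$. The quantity $\Psi_n$ compares these two factors.

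### 2.3. Arbitrary estimators

**Theorem 3.** *Put $t_n=(\log n/n)^{1/4}$. Let $\hat F_n$ be any estimators such that $\mathbb P(\|\hat F_n-F\|>t_n)\le C_0e^{-2nt_n^2}$ for all continuous $F$ and all $n\ge2$.*

(i) *If $\hat F_n$ is nondecreasing, then for $n\ge n_0(C_0)$ and every continuous $F$,*
$$
\mathbb P\Big(\sup_{x:\,|F(x)-1/2|\le n^{-1/4}}|\hat F_n(x)-F_n(x)|>3\Big(\frac{\log n}{n}\Big)^{3/4}\Big)\le n^{-2}.
$$

(ii) *If $F$ has a density $f$ that is continuous and positive at the median $m$, then*
$$
\mathbb P\Big(\hat F_n\text{ has a density }\hat f_n\text{ with }\|\hat f_n-f\|\le \frac{f(m)}{100}\Big(\frac{\log n}{n}\Big)^{1/4}\Big)\to0 .
$$

*The rate in (ii) is attained: for every $F\in\mathcal R_\beta$, the estimator of Theorem 1(i) has a density with probability tending to one, and $\|\hat f_n-f\|=O_P(t_n)$.*

**Remark 4.** Giné and Nickl (2009, 2010), in the spirit of the plug-in property of Bickel and Ritov (2003), construct estimators that are asymptotically efficient for $F$ and whose densities attain the minimax uniform rate $(\log n/n)^{s/(2s+1)}$ under smoothness $s$. By Theorem 3, when $s>1/2$ asymptotic efficiency cannot be strengthened to a distribution-free DKW inequality with the sharp exponent, whatever the leading constant.

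## 3. Proofs

We write $p,\eta,T$ for $p_n,\eta_n,T_n$ and put $N=p^{-1/2}$. Then $n^{1/6}\le N\le n^{1/4}$ and $\eta^2=2\sigma^2p\log N/n$.

**Proof of Theorem 1.** Apply Theorem 2 with $p=c\sqrt{\log n/n}$ and $T=1$. Condition (3) holds because $\beta>1/2$. The maximum in (4) is attained at $t^3=9\eta/4$ and equals $3nt\eta$. Hence
$$
\Psi_n^3=243\sigma^4np^2/\log N\to972\sigma^4c^2=(c/c_L)^2 .\qquad\square
$$

**Proof of Corollary 1.** Apply Theorem 2 with $p=n^{-b}$ and $2nT^2=\min\{cn^b\log n,2n\}$. Then $nT^4\to0$ and $\Psi_n^2\to32\sigma^2c/b$. $\square$

### 3.1. Preliminaries

From now on $C$ and $c$ denote positive constants that may change from line to line, and $n$ is large. Put $\Lambda=\log^2n$. We write $x\preceq y$ if $x\le\Lambda^Cy$, and call a quantity *negligible* if it is $O(e^{-c\Lambda^2})$. A negligible quantity remains so after multiplication by $n^C\exp(C\Lambda^{3/2})$.

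Write $X_i=F^{-1}(U_i)$ with independent uniform $U_i$, and let
$$
\alpha(u)=n^{-1}\#\{i:U_i\le u\}-u,\qquad D=\sup_{0\le u\le1}\alpha(u).
$$
Then $F_n-F=\alpha\circ F$. With $R_h=F_{nh}-F_n$ and $B_h=\mathbb EF_{nh}-F$,
$$
F_{nh}(x)-F(x)=\alpha(F(x))+R_h(x)=\int\alpha(F(x-hz))\,dL(z)+B_h(x). \tag{5}
$$
Note that $R_h(x)=n^{-1}\sum_i(L-\Delta)((x-X_i)/h)$, and that $\|B_h\|=O(h^{1+\beta})$ for $F\in\mathcal R_\beta$.

Bernstein's inequality, applied on the grid $\{i/n\}$ in the uniform scale, shows that outside an event of probability $Cn^2e^{-cz^2}$,
$$
|(F_n-F)(I)|\le z\sqrt{F(I)/n}+z^2/n\quad\text{for all intervals }I. \tag{6}
$$

Let $\mathrm{kl}(v,u)$ be the Kullback–Leibler divergence between the Bernoulli laws with means $v$ and $u$, and let $\varphi(s)=2s^2+\frac49s^4$. From
$$
\mathrm{kl}(u+s,u)=\int_0^s\frac{4(s-v)}{1-4(u+v-1/2)^2}\,dv
$$
and $1/(1-x)\ge1+x$ we obtain
$$
\mathrm{kl}(u+s,u)\ge\varphi(s)+8s^2\big(u-\tfrac12+\tfrac s3\big)^2\ge2s^2+2s^2\big(u-\tfrac12\big)^2. \tag{7}
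$$
If $s+|u-1/2|\le1/4$, the first inequality is an equality up to $O(s^2(s+|u-1/2|)^4)$.

Reeve (2024, Corollary 2) proves a refinement of (1) which implies
$$
\mathbb P(D>s)\le e^{-n\varphi(s)},\qquad s\ge0. \tag{8}
$$
By Stirling's formula, if $n(u+s)\in\{1,\dots,n-1\}$,
$$
\mathbb P(\alpha(u)=s)\asymp\{n(u+s)(1-u-s)\}^{-1/2}e^{-n\,\mathrm{kl}(u+s,u)}. \tag{9}
$$

Given the values of $\alpha$ at finitely many points, its pieces between those points are independent. Theorem 1 of Ford (2008) describes each piece. Suppose that $(u,v]$ contains $q\ge1$ of the $U_i$, and that $y_1=n(s-\alpha(u))$ and $y_2=n(s-\alpha(v))$ are positive. Then, with an absolute implied constant,
$$
\mathbb P\Big(\sup_{[u,v]}\alpha\le s\,\Big|\,\alpha(u),\alpha(v)\Big)=1-e^{-2y_1y_2/q}+O\Big(\frac{y_1+y_2}{q}\Big). \tag{10}
$$

Finally, the probability of an event is at most $C\sqrt n$ times its probability when the number of observations is Poisson with mean $n$. In that model, sums of functions with disjoint supports are independent.

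### 3.2. Proof of Theorem 2(i)

Until the last step of this subsection, all estimates are uniform in $F$ and $t$.

**Construction of the selector.** Let $\psi=\int L(1-L)$ and $\gamma=\sigma^2/\psi$. Since $|L-\Delta|=\min(L,1-L)$, we have $\gamma<1$. By (3) there is $\delta\in(0,1/4]$ with $np^{1+2\beta}\le N^{-\delta}$. Fix $\kappa>0$ such that
$$
\kappa\le(1-\gamma)\delta/40,\qquad(1+3\kappa)^{4/3}\limsup\Psi_n<1-11\kappa, \tag{11}
$$
and put
$$
M=N^\kappa,\qquad \ell=p/M,\qquad a=\Lambda^4\sqrt{\ell/n},\qquad r=\sqrt{\Lambda p/n},\qquad h_0=\Lambda^{14}\ell .
$$
The ratios $a/\eta$, $a/r$, $a/\ell$ and $h_0/p$ are bounded by negative powers of $n$.

Let $x_j=j\ell$ for $j\in\mathbb Z$, and call the intervals $(x_j,x_{j+1}]$ *bins*. For a function $G$, let $\overline G$ be its linear interpolant at the $x_j$, and set
$$
\mu_j(G)=G(x_{j+1})-G(x_j),\qquad d_j(G)=\mu_j(G)-\mu_{j-1}(G).
$$
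Define
$$
\begin{aligned}
S_1(G)&=\sup_j\mu_j(G)/(\Lambda\ell),\\
S_2(G)&=a^{-1}\max\{\|G-\overline G\|,\ \sup_j|d_j(G)|\},\\
S_3(G)&=\sup_j\big\{\Lambda\big(\mu_j(G)/\ell+|G(x_j)-\tfrac12|\big)\big\}^{-1},\\
S_4(G)&=\Lambda^3\{G(-M)+1-G(M)\},\\
S_5(G',G'')&=N^{\delta-1}a^{-2}\max_J\sum_{j\in J}d_j(G')d_j(G''),
\end{aligned}
$$
where $J$ ranges over the sets of $\lceil N\rceil$ consecutive integers in $[-n,n]$. Let $F_n'$ and $F_n''$ be the empirical distribution functions of the first $\lfloor n/2\rfloor$ observations and of the others. Let $\hat S$ be the maximum of $S_1(F_n),\dots,S_4(F_n)$ and $S_5(F_n',F_n'')$. Let $S$ be the same quantity with $F$ in every argument.

Suppose that $\hat S\le2$. The set
$$
\mathcal W=\{j:|F_n(x_j)-\tfrac12|\le2M^2/N\}
$$
is then finite and nonempty, and $\ell/(3\Lambda)\le\mu_j(F_n)\le2\Lambda\ell$ on it. Let $\tilde h$ be $p\ell/\min_{j\in\mathcal W}\mu_j(F_n)$, rounded up to a multiple of $p/\Lambda^2$. It belongs to the set $\mathcal H$ of such multiples in $(0,4\Lambda p]$, and $|\mathcal H|\preceq1$. Put $h^*=\tilde h$ if
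$$
\|R_{\tilde h}\|\le r\quad\text{and}\quad\sum_{j\in\mathcal W}N^{R_{\tilde h}(x_j)^2/\eta^2}\le NM^4, \tag{12}
$$
and $h^*=h_0$ otherwise.

We take $\hat h_n=h^*$ with probability
$$
A=\min\{1,e^{-\Lambda^2(\hat S-1)}\}\,\mathbb I(\hat S\le2),
$$
and $\hat h_n=0$ otherwise. The soft acceptance rule follows the idea of the exponential mechanism of McSherry and Talwar (2007). The second test in (12) plays a role similar to that of higher criticism (Donoho and Jin, 2004).

No external randomization is needed. Given $(F_n',F_n'')$, the first half of the sample is uniformly distributed over its $\nu$ distinct rearrangements. If $\hat S\le2$, no value occurs more than $2n\Lambda\ell=o(n)$ times, so $\nu\ge2^{n/3}$. We choose $h^*$ when the lexicographic rank of the observed arrangement is at most $A\nu$. The conditional probability $A'$ of this choice satisfies $A-2^{-n/3}\le A'\le A$.

**Lemma 1.** *If $S_2(G)\le3$ and $G_h=\int G(\cdot-hz)\,dL(z)$, then*
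$$
|G_h(x)-G(x)|\le6a+\frac h\ell\sum_{j:\,|x_j-x|\le h}|d_j(G)|,\qquad\|G_h-\overline{G_h}\|\le9a .
$$

**Proof.** Replacing $G$ by $\overline G$ changes either left-hand side by at most $6a$. On $[x-h,x+h]$, the function $\overline G$ is an affine function plus $\sum_{|x_j-x|\le h}d_j(G)(\cdot-x_j)_+/\ell$. Smoothing preserves affine functions and changes $(\cdot-x_j)_+$ by at most $h$. This gives the first bound.

A translate of $\overline G$ has at most one change of slope inside each bin, so it is within $3a$ of its own interpolant. Averaging over translates gives the second bound. $\square$

Applying Lemma 1 to $F_n$, we find that on $\{\hat S\le2\}$,
$$
\|R_{h_0}\|\preceq a,\qquad\text{and hence}\qquad\|R_{h^*}\|\le r. \tag{13}
$$

**Reduction of the problem.** Put $\lambda=\sqrt n\,t$, $\pi_0=e^{-2nt^2}$ and $\pi_1=e^{-n\varphi(t)}$. We shall prove that, for $n\ge n_0$,
$$
\mathbb P\big(\sup_x\{F_{n\hat h_n}(x)-F(x)\}>t\big)\le\pi_0\qquad\text{if }\lambda\ge\tfrac12\text{ and }t\le T. \tag{14}
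$$
The proof for $F-F_{n\hat h_n}$ is the same with signs reversed: the tests treat both signs alike, and (7)–(10) transfer to $-\alpha$ through $U_i\mapsto1-U_i$. Inequality (2) with $C_0=2$ is trivial for $\lambda<1/2$. For $n<n_0$ we take $\hat h_n=0$ and use (1).

Suppose first that $\lambda>\Lambda N$. Then $t_0=N\log n/\sqrt n$ satisfies $t_0\le t/\log n\le T$, and $nt_0\eta/\log N\to\infty$. Therefore $\Psi_n\le1$ forces $t_0^3\ge\eta$, and so $t^3\ge\eta\log^3n\ge10r$. Since $r=o(t)$, this gives $\varphi(t-r)\ge2t^2$, and (14) follows from (8) and (13).

We may thus assume $1/2\le\lambda\le\Lambda N$. With $\theta=nta$, we then have
$$
r=o(t),\qquad t\le\Lambda n^{-1/4}\le\Lambda/N,\qquad ntr\le\Lambda^{3/2},\qquad\theta=\frac{\Lambda^4\lambda}{N\sqrt M}\le\frac{\Lambda^5}{\sqrt M}. \tag{15}
$$

**Behaviour of the tests during a large deviation.** Put $u_j=F(x_j)$ and
$$
\mathcal V=\{j:|u_j-\tfrac12|\le M^2/N\},\qquad\rho_j(h)=\min\{1,(B_h(x_j)/\eta-\kappa)_+\}.
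$$
Let $\mathcal T$ be the event on which the following four statements hold.

(a) $|\min(\hat S,4)-\min(S,4)|\le\Lambda^{-2}$.

(b) $\|F_n-F\|\le M/N$ and, if $S\le3$, $\sup_j|\mu_j(F_n)-\mu_j(F)|\le a$.

(c) If $S\le3$, every $h\in\mathcal H$ with $\sum_{j\in\mathcal V}N^{\rho_j(h)^2}>NM^7$ satisfies $\sum_{j\in\mathcal V}N^{R_h(x_j)^2/\eta^2}>NM^4$.

(d) $\alpha(u)\le t/2$ whenever $\min(u,1-u)\le3\Lambda^{-3}$.

**Lemma 2.** *The ratio $\mathbb P(\{D>t-r\}\setminus\mathcal T)/\pi_0$ is negligible.*

**Proof.** By Bernstein's inequality on the grid $\{i/n\}$, statement (d) fails with probability at most $Cn\exp(-c\lambda^2\Lambda^3)$. This is a negligible multiple of $\pi_0$.

If (d) holds and $D>t-r$, then $\alpha(u)>s:=t-2r$ for some $u=i/n$ with $\min(u,1-u)>3\Lambda^{-3}$. Fix such a $u$. Let $H$ be the distribution function on $[0,1]$ that is linear on $[0,u]$ and on $[u,1]$, with $H(u)=u+s$. Let $\mathbb Q$ be the law under which the $U_i$ are independent with distribution $H$. On $\{\alpha(u)>s\}$,
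$$
d\mathbb P/d\mathbb Q\le e^{-n\,\mathrm{kl}(u+s,u)}\le\pi_0e^{8ntr}.
$$
By (15), it suffices to show that (a)–(c) fail with negligible $\mathbb Q$-probability. Under $\mathbb Q$ the observations have distribution $G=H\circ F$, and the slopes of $H$ are $1+O(t\Lambda^3)$.

*Statements (a) and (b).* By (6) with $z=\Lambda$, outside a negligible event,
$$
|(F_n-F)(I)|\le C\{t\Lambda^3F(I)+\Lambda\sqrt{F(I)/n}+\Lambda^2/n\} \tag{16}
$$
for all intervals $I$. The same bound holds with $F_n'$, $F_n''$ or $G$ in place of $F_n$. This gives the first part of (b).

If $S_1(F)>5$, then (16) gives $S_1(F_n)>4$, and nothing more is needed. Otherwise the right side of (16) is $O(\Lambda^{-5/2}a)$ for every subinterval of a bin. This completes (b), and shows that $\min(S_i(F_n),5)-\min(S_i(F),5)=o(\Lambda^{-2})$ for $i\le4$.

To finish (a) we may therefore assume $S_2(F)\le5$. Then $|d_j|\le6a$ for each of $F$, $G$, $F_n'$ and $F_n''$. Write
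$$
\sum_Jd_j(F_n')d_j(F_n'')-\sum_Jd_j(G)^2=\sum_Jd_j(G)d_j(F_n'-G)+\sum_Jd_j(F_n')d_j(F_n''-G).
$$
Each sum on the right, the second conditionally on $F_n'$, is a centred average of independent variables. Before centring, these are bounded by $12a$ and vanish outside a set of probability $O(N\Lambda\ell)$. By Bernstein's inequality both sums are $O(a^2\sqrt N)$ for all $J$, outside a negligible event.

Also $d_j(G)=(1+O(t\Lambda^3))d_j(F)$, except for the at most two indices with $u_{j-1}<u<u_{j+1}$. Hence
$$
S_5(F_n',F_n'')=(1+O(t\Lambda^3))S_5(F,F)+O(N^{\delta-1/2}),
$$
and (a) follows.

*Statement (c).* Let $S\le3$, fix $h$ as in (c), and use a Poisson sample size. Some residue class modulo $\lceil M^2\rceil$ contributes at least $NM^5/2$ to $\sum_{\mathcal V}N^{\rho_j^2}$. Within this class the intervals $[x_j-h,x_j+h]$ are disjoint, so the $R_h(x_j)$ are independent. Discard the at most one index with $F(x_j-h)<u<F(x_j+h)$.

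Each remaining $R_h(x_j)$ has mean $(1+O(t\Lambda^3))B_h(x_j)$ and variance at most $C\Lambda^2p/n$. If $\rho_j>0$, the mean is at least $(\rho_j+\kappa/2)\eta$, and the one-sided Chebyshev inequality gives
$$
\mathbb Q(|R_h(x_j)|\ge\rho_j\eta)\ge\Lambda^{-2}.
$$
This is trivially true if $\rho_j=0$. Thus $\sum N^{\rho_j^2-1}\mathbb I(|R_h(x_j)|\ge\rho_j\eta)$, taken over the remaining indices, is a sum of independent $[0,1]$-valued variables with mean at least $M^5/(3\Lambda^2)$. By Chernoff's bound it exceeds $M^4$ outside a negligible event. A union bound over $\mathcal H$ proves (c). $\square$

**The gain from smoothing.** The next lemma constructs samples on which the empirical process crosses the level $t$ only through a narrow peak, which smoothing removes.

**Lemma 3.** *Let $S\le3$. There is an event $\Gamma\subset\{t<D\le t+r\}$ with $\mathbb P(\Gamma)\ge c\Lambda\theta\pi_1$ on which*
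$$
\int\alpha(F(x-hz))\,dL(z)\le t-7a\qquad\text{for all }x\text{ and all }h\ge h_0 .
$$

**Proof.** Put $y=\Lambda^2a$ and $w=ny^2=\Lambda^{12}\ell$. Then $y\le r$, $ny\to\infty$ and $nty=\lambda\sqrt w\to0$. Choose at least $c/(\lambda\Lambda w)$ disjoint intervals $I=[u,u+w]$ lying within $1/(20\lambda\Lambda)$ of $1/2-t/3$. Let $\Gamma$ be the union of the disjoint events
$$
\Gamma_I=\{\alpha\le t-2y\text{ outside }I,\quad t<\sup_I\alpha\le t+y\}.
$$

Since $S_3(F)\le3$,
$$
\mu_j(F)\ge\ell/(6\Lambda)\quad\text{whenever }|u_j-\tfrac12|\le1/(6\Lambda). \tag{17}
$$
Hence $\{x:F(x)\in I\}$ has length at most $6\Lambda w+2\ell\le7h_0/\Lambda$. As $K$ is bounded, the set $\{z:F(x-hz)\in I\}$ has $L$-measure at most $1/3$. On $\Gamma_I$ the integral in the statement is therefore at most $t-y\le t-7a$.

To bound $\mathbb P(\Gamma_I)$ from below, require $\alpha(u)$ and $\alpha(u+w)$ to lie in $[t-4y,t-3y]$. The expansion following (7), together with $nt^6\to0$, gives $n\,\mathrm{kl}(u+t,u)=n\varphi(t)+O(1)$. By (9), the requirement on $\alpha(u)$ has probability at least $c\sqrt w\,\pi_1$.

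Given such a value of $\alpha(u)$, the number of points in $I$ is binomial, with mean $nw+o(ny)$ and variance asymptotic to $(ny)^2$. By the central limit theorem, the requirement on $\alpha(u+w)$ has conditional probability at least $c$.

Now condition on both values and apply (10) to the three independent pieces. For each outer piece, at level $t-2y$, we have $q\sim n/2$, one $y_i$ is asymptotic to $nt$, and the other lies in $[ny,2ny]$. The piece stays below that level with probability at least $c\,nty-Ct$, which is at least $c\lambda\sqrt w$ because $ny\to\infty$.

For the middle piece, at level $t$, we have $q\sim(ny)^2$ and $y_1,y_2\in[3ny,4ny]$. Its supremum lies in $(t,t+y]$ with probability
$$
e^{-2y_1y_2/q}-e^{-2(y_1+ny)(y_2+ny)/q}+o(1)\ge c .
$$
Thus $\mathbb P(\Gamma_I)\ge c\lambda^2w^{3/2}\pi_1$. Summing over $I$ gives $\mathbb P(\Gamma)\ge c\lambda\sqrt w\,\pi_1/\Lambda=c\Lambda\theta\pi_1$. $\square$

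**The loss from undetected bias.** Let $S\le3$. Call $j$ *bad* if $|x_j|\le2M$ and $|d_i(F)|>aM^{-4}$ for some $i$ with $|i-j|\le M^2$. The bound $S_5(F,F)\le3$ and (11) imply that any $\lceil N\rceil$ consecutive integers contain at most
$$
CN^{1-\delta}M^{10}\le N^{1-\delta/2} \tag{18}
$$
bad indices. Define
$$
\mathcal B=\{\hat S\le2,\ D\le t+r,\ F_{nh^*}(x_j)-F(x_j)>t-12a\text{ for some bad }j\}.
$$

**Lemma 4.** *If $S\le3$, then $\mathbb P(\mathcal B\cap\mathcal T)\le\theta\pi_0$.*

**Proof.** On $\mathcal B\cap\mathcal T$, an index $j$ as in the definition of $\mathcal B$ satisfies $\alpha(u_j)>t-2r$ by (13). It also satisfies $\min(u_j,1-u_j)>3\Lambda^{-3}$ by (d).

*Case 1: $\lambda\le N/M$.* Here $ntr\to0$. There are at most $4nr$ possible values of $\alpha(u_j)$ in $(t-2r,t+r]$. By (7) and (9), each has probability $\preceq n^{-1/2}\pi_0e^{-\lambda^2(u_j-1/2)^2}$. Given any of them, (10) shows that each of the two pieces of $\alpha$ stays below $t+2r$ with probability $\preceq ntr$. Therefore
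$$
\mathbb P(\mathcal B\cap\mathcal T)\preceq\lambda^2N^{-3}\pi_0\sum_{j\text{ bad}}e^{-\lambda^2(u_j-1/2)^2}.
$$

Split the indices with $|u_j-1/2|\le1/(6\Lambda)$ into groups of $\lceil N\rceil$ consecutive integers, starting from the median. By (17), (18) and $\lambda N\ell\le1$, they contribute to the sum at most
$$
2N^{1-\delta/2}\sum_{i\ge0}e^{-(i\lambda N\ell/(6\Lambda))^2}\preceq N^{-\delta/2}/(\lambda\ell).
$$
There are at most $CN^{-\delta/2}M/\ell$ other bad indices, and each contributes at most $6\Lambda/\lambda$. Consequently
$$
\mathbb P(\mathcal B\cap\mathcal T)\preceq\lambda N^{-1-\delta/2}M^2\pi_0\le M^{5/2}N^{-\delta/2}\theta\pi_0,
$$
which suffices by (11).

*Case 2: $\lambda>N/M$.* Now $\theta\ge M^{-3/2}$, so it is enough to prove $\mathbb P(\mathcal B\cap\mathcal T)\preceq M^{-2}\pi_0$.

For $j\notin\mathcal V$, Chernoff's bound and (7) give
$$
\mathbb P(\alpha(u_j)>t-2r)\le\pi_0\exp(8\Lambda^{3/2}-M^2).
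$$
There are at most $n$ bad indices, so those outside $\mathcal V$ contribute a negligible multiple of $\pi_0$. By (17) and (18), the number of bad indices in $\mathcal V$ is $\preceq N^{1-\delta/2}M^3$.

In the binomial tail $\{\alpha(u)>s\}$, the ratio of consecutive probabilities is at most $1-s$. Hence (7) and (9) give, for $j\in\mathcal V$ and $0\le\xi\le2r$,
$$
\mathbb P(\alpha(u_j)>t-\xi)\le C\lambda^{-1}e^{-n\varphi(t-\xi)}\le CMN^{-1}\pi_0\exp\big(4nt\xi-\tfrac49nt^4\big). \tag{19}
$$
If $h^*=h_0$, then by (13) we can use (19) with $\xi\preceq a$, so that $nt\xi\to0$. The contribution of this event is $\preceq M^4N^{-\delta/2}\pi_0$.

It remains to consider $h^*=h$ for a fixed $h\in\mathcal H$ such that $\mathcal B\cap\mathcal T\cap\{h^*=h\}$ is nonempty. On that event, (b) shows that $\mathcal W$ contains $\mathcal V$, and also the indices of all bins within distance $h$ of a point $x_j$ with $j\in\mathcal V$. By the definition of $\tilde h$, these bins have $F$-mass at least $p\ell/h-a=(1-o(1))p\ell/h$.

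Put $Y_j=L((x_j-X_1)/h)$. A Riemann sum gives the first of the following deterministic facts, and (12) together with (c) gives the second:
$$
\mathbb E\,Y_j(1-Y_j)\ge(1-o(1))\psi p\quad(j\in\mathcal V),\qquad\sum_{j\in\mathcal V}N^{\rho_j^2}\le NM^7. \tag{20}
$$

At most $M^7$ indices in $\mathcal V$ have $\rho_j=1$. By (12), $|R_h(x_j)|\le(1+2\kappa)\eta$, so for these indices we may apply (19) with $\xi=(1+3\kappa)\eta$. The substitution $t=(1+3\kappa)^{1/3}t'$ shows that
$$
4nt\xi-\tfrac49nt^4\le(1+3\kappa)^{4/3}\Psi_n\log N .
$$
By (11), their total contribution is at most $CM^{-3}\pi_0$.

If $\rho_j<1$, then $B_h(x_j)\le(\rho_j+\kappa)\eta$. We must therefore bound
$$
P_j=\mathbb P\big(F_{nh}(x_j)-\mathbb EY_j>s\big),\qquad s=t-12a-(\rho_j+\kappa)\eta .
$$
Let $\tau=4t$. The function $e^{\tau y}+\tau^2y(1-y)/2$ is convex on $[0,1]$, so it lies below $1+(e^\tau-1)y$. Hoeffding's lemma and (20) then give
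$$
\log\mathbb Ee^{\tau(Y_j-\mathbb EY_j)}\le\frac{\tau^2}8-\frac{\tau^2}2e^{-\tau}\,\mathbb EY_j(1-Y_j)\le2t^2-(8-o(1))\psi pt^2 .
$$

Under the law tilted by $e^{\tau Y_j}$, the variable $Y_j$ takes each of the values 0 and 1 with probability at least $1/3$. By the Berry–Esseen theorem, a sum of $n$ independent copies falls in any unit interval with probability at most $C/\sqrt n$. Changing measure and summing over unit intervals thus improves Chernoff's bound by the factor $Cn^{-1/2}\sum_{i\ge0}e^{-\tau i}\le C/\lambda$. Hence
$$
P_j\le C\lambda^{-1}\pi_0\exp\{4nt(\rho_j+\kappa)\eta-(8-o(1))\psi npt^2\}.
$$
The maximum of this exponent over $t$ is $(\gamma+o(1))(\rho_j+\kappa)^2\log N$. Therefore $P_j\le CM^4N^{\gamma\rho_j^2-1}\pi_0$. By Hölder's inequality and (20), the sum of these bounds over the bad indices in $\mathcal V$ is
$$
\preceq M^4N^{-1}(NM^7)^\gamma(N^{1-\delta/2}M^3)^{1-\gamma}\pi_0\le M^{11}N^{-(1-\gamma)\delta/2}\pi_0\le M^{-9}\pi_0 .
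$$
Summing over $h\in\mathcal H$ completes the proof. $\square$

**Proof of (14).** On $\{\hat S\le2\}$ put $D^*=\sup_x\{F_{nh^*}(x)-F(x)\}$. By (13), $D^*\le D+r$. The probability in (14) is at most
$$
\mathbb P(D>t)+\mathbb E\big[A'\{\mathbb I(D^*>t)-\mathbb I(D>t)\}\big]. \tag{21}
$$
The integrand vanishes unless $D>t-r$. By Lemma 2, restricting it to $\mathcal T$ costs at most $\epsilon_n\pi_0$, where $\epsilon_n$ denotes a negligible quantity. Since $\lambda\ge1/2$, we also have
$$
\pi_0-\pi_1\ge\pi_0/(40n). \tag{22}
$$
If $S>3$, then $A'=0$ on $\mathcal T$, and (14) follows from (8) and (22).

Let $S\le3$, and put $\bar A=\min\{1,e^{1-\Lambda^2(S-1)}\}$. On $\mathcal T$, statement (a) gives
$$
e^{-2}\bar A-\epsilon_n\le A'\le\bar A .
$$
Suppose that $\mathcal T$ holds, that $\hat S\le2$, and that $F_{nh^*}(x)-F(x)>t$ for some $x\in[x_j,x_{j+1}]$. Then $|x|\le M$, by (13), (d) and $S_4(F)\le3$. There are two possibilities.

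* One of $j$ and $j+1$ is not bad. Then Lemma 1 gives $|B_{h^*}(x)|\le7a$. By (5), $D>t-7a$ and $\Gamma$ does not occur.
* Both are bad. By Lemma 1, $F_{nh^*}-F$ is within $12a$ of its interpolant, so it exceeds $t-12a$ at $x_j$ or $x_{j+1}$. Hence $\mathcal B$ occurs or $D>t+r$.

It follows that on $\mathcal T\cap\{\hat S\le2\}$,
$$
\mathbb I(D^*>t)-\mathbb I(D>t)\le\mathbb I(t-7a<D\le t)+\mathbb I(\mathcal B)-\mathbb I(\Gamma).
$$
Using Lemma 2 once more to replace $\Gamma\cap\mathcal T$ by $\Gamma$, we bound (21) by
$$
(1-\bar A)\mathbb P(D>t)+\bar A\big\{\mathbb P(D>t-7a)+\mathbb P(\mathcal B\cap\mathcal T)-e^{-2}\mathbb P(\Gamma)\big\}+\epsilon_n\pi_0 .
$$
By (8), $\mathbb P(D>t)\le\pi_1$ and $\mathbb P(D>t-7a)\le(1+C\theta)\pi_1$. Lemmas 3 and 4 now give the bound
$$
\pi_1+\bar A\theta\{\pi_0+(C-c\Lambda)\pi_1\}+\epsilon_n\pi_0\le\pi_1+\theta(\pi_0-\pi_1)+\epsilon_n\pi_0 .
$$
Since $\theta\to0$, (22) shows that this is at most $\pi_0$. This proves (14).

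**Size of the bandwidth.** Fix $F\in\mathcal R_\beta$. Its density is bounded, continuous and positive at $m$, so $S_1(F)$ and $S_3(F)$ are $O(1/\Lambda)$. The moment condition gives $S_4(F)\to0$. Both $\|F-\overline F\|$ and $\sup_j|d_j(F)|$ are $O(\ell^{1+\beta})=o(aN^{-\delta/2})$. Hence $S\to0$.

The proof of (a) and (b) also applies with $H$ equal to the identity. Thus, with probability tending to one:

* $A=1$, so that $\hat h_n=h^*$;
* $\mathcal W\subset\mathcal W_0=\{j:|u_j-1/2|\le3M^2/N\}$, a set of size $O(NM^3)$;
* $|f(m)\tilde h/p-1|$ is bounded by a deterministic sequence tending to zero.

It remains to verify (12), for those $h\in\mathcal H$ that satisfy the last bound. The first condition follows from (6) with $z=\log^{2/3}n$, since $\|B_h\|=o(\sqrt{p/n})$.

For $j\in\mathcal W_0$, the variable $R_h(x_j)$ is an average of $n$ bounded independent terms with variance asymptotic to $\sigma^2p$. Since $\eta=o(p)$, Bernstein's inequality gives
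$$
\mathbb P(|R_h(x_j)|>\rho\eta)\le N^{-\rho^2+o(1)},\qquad\text{uniformly in }0\le\rho\le2 .
$$
With probability tending to one, none of the $|R_h(x_j)|$ exceeds $2\eta$. Integrating the tail bound gives
$$
\mathbb E\big[N^{R_h(x_j)^2/\eta^2}\,\mathbb I(|R_h(x_j)|\le2\eta)\big]\le N^{o(1)} .
$$
By Markov's inequality and $|\mathcal H|\preceq1$, the second condition in (12) also holds with probability tending to one. Therefore $\mathbb P(\hat h_n=\tilde h)\to1$, which completes the proof of Theorem 2(i). $\square$

### 3.3. Proofs of the impossibility results

The first lemma is a change of measure of the kind familiar from large deviation lower bounds (Bahadur, 1960).

**Lemma 5.** *Let $t=t(n)$ satisfy $\lambda=\sqrt n\,t\ge n^{1/7}$ and $nt^4=O(\log n)$. Suppose that $\mathbb P_F(\|\hat F_n-F\|>t)\le C_0e^{-2nt^2}$ for all continuous $F$. Let $0<\xi=O(\log n/(nt))$ and $u=1/2+O(t+1/\lambda)$. Then, for every continuous distribution function $G$ and every $x$ with $0<G(x)<1$,*
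$$
\begin{aligned}
&\mathbb P_G\big(\pm\{\hat F_n(x)-F_n(x)\}>\xi,\ |F_n(x)-u|\le\Lambda/\sqrt n\big)\\
&\qquad\le C\lambda\Lambda\exp\Big\{-4nt\xi+\tfrac49nt^4+8nt^2\big(u-\tfrac12\mp\tfrac23t\big)^2\Big\}.
\end{aligned}
$$

**Proof.** We treat the upper signs, the other case being symmetric. Cover the permitted range of $F_n(x)$ by $O(\lambda\Lambda)$ intervals $[u',u'+1/(nt)]$. Let $E$ be the part of the event that corresponds to one of them.

Put $v=u'+\xi-t$. Rescale the measure $G$ by one constant on $(-\infty,x]$ and by another on $(x,\infty)$, so as to obtain a continuous distribution function $F$ with $F(x)=v$. On $E$ we have $\hat F_n(x)-F(x)>t$, and so $\mathbb P_F(E)\le C_0e^{-2nt^2}$. Moreover,
$$
\log\frac{d\mathbb P_G}{d\mathbb P_F}=n\,\mathrm{kl}(F_n(x),v)-n\,\mathrm{kl}(F_n(x),G(x))\le n\,\mathrm{kl}(F_n(x),v).
$$
On $E$ we have $F_n(x)-v=t-\xi+O(1/(nt))$, while $v=u-t+O(\Lambda/\sqrt n)$. The expansion following (7) gives
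$$
n\,\mathrm{kl}(F_n(x),v)=2nt^2-4nt\xi+\tfrac49nt^4+8nt^2\big(u-\tfrac12-\tfrac23t\big)^2+O(1).
$$
Summing over the intervals proves the lemma. $\square$

**Lemma 6.** *Let $g_1,\dots,g_k$ be functions bounded by 1 with disjoint supports, where $k\ge n^{1/7}$. Suppose that $\int g_i^2\,dF\sim v$ uniformly in $i$, with $v\ge n^{-2/3}$. For fixed $\varepsilon\in(0,1)$, outside an event of negligible probability,*
$$
\max_i\int g_i\,d(F_n-F)\ge(1-\varepsilon)\sqrt{2v\log k/n}.
$$

**Proof.** Use a Poisson sample size. The variables $W_i=\sum_lg_i(X_l)-n\int g_i\,dF$ are independent, and
$$
\log\mathbb Ee^{\tau W_i}=n\int(e^{\tau g_i}-1-\tau g_i)\,dF\sim nv\tau^2/2\qquad\text{as }\tau\to0 .
$$
The supports are disjoint, so $k\le n$ and $\log k=o(nv)$. The Gärtner–Ellis theorem then gives
$$
\mathbb P\big(W_i\ge(1-\varepsilon)\sqrt{2nv\log k}\big)=k^{-(1-\varepsilon)^2+o(1)},
$$
uniformly in $i$. The probability that none of these events occurs is at most $\exp(-k^\varepsilon)$. $\square$

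Let $f_{nh}$ denote the density of $F_{nh}$ for $h>0$. Since $K$ has bounded variation, integration by parts gives
$$
\|f_{nh}-\mathbb Ef_{nh}\|\le Ch^{-1}\sup_{|I|\le2h}|(F_n-F)(I)|, \tag{23}
$$
where $|I|$ is the length of the interval $I$.

**Proof of Theorem 2(ii).** Fix $F\in\mathcal R_\beta$, write $\hat F_n=F_{n\hat h_n}$, and choose $c_0>0$ with $\Psi_n\ge1+c_0$ for large $n$. Let $t\le T$ be the smallest positive solution of
$$
4nt\eta-\tfrac49nt^4=(1+c_0)\log N. \tag{24}
$$
The left side has nonnegative derivative at $t$, so $\frac49nt^4\le nt\eta$. Hence $nt\eta\asymp\log n$, $nt^4=O(\log n)$ and $\lambda\asymp N\sqrt{\log n}$. Thus Lemma 5 applies with any $\xi=O(\eta)$. By (3), $h^{1+\beta}=o(\eta)$ whenever $h\preceq p$. By (1), $\|F_n-F\|\le\Lambda/\sqrt n$ outside a negligible event.

*Step 1: $\mathbb P(\hat h_n\ge\Lambda^4p)\to0$.* Put $h_1=\Lambda p$. Choose $k=N^{1+o(1)}$ points $z_i$, spaced $3h_1$ apart, with $|F(z_i)-1/2|\le1/\lambda$. Let $g_i$ equal $1$ on $(z_i,z_i+h_1]$, equal $-1$ on $(z_i-h_1,z_i]$, and vanish elsewhere.

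By Lemma 6, with probability tending to one, $\int g_i\,d(F_n-F)\ge c\sqrt\Lambda\,\eta$ for some $i$. Apply Lemma 5 with $G=F$ and $\xi=C_1\eta$, where $C_1$ is large. With probability tending to one, $|\hat F_n-F_n|\le C_1\eta$ at all the points $z_i$ and $z_i\pm h_1$. Hence, with probability tending to one,
$$
\max_i\int g_i\,d(\hat F_n-F)\ge\eta. \tag{25}
$$

On the other hand, $f$ and all the $\mathbb Ef_{nh}$ have a common Hölder constant, so their integrals against $g_i$ are $O(h_1^{1+\beta})=o(\eta)$. By (23) and (6) with $z=\Lambda$, outside a negligible event,
$$
h_1\|f_{nh}-\mathbb Ef_{nh}\|\le C\sqrt{p/n}=o(\eta)\qquad\text{for all }h\ge\Lambda^4p .
$$
On this event, (25) excludes $\hat h_n\ge\Lambda^4p$.

*Step 2: $\mathbb P(p/f(m)\le\hat h_n\le\Lambda^4p)\to0$.* Place a grid of mesh $p/\Lambda^3$ on this range of bandwidths. It has $O(\Lambda^7)$ points. By (5) and (6), outside a negligible event, $\|F_{nh'}-F_{nh}\|=o(\eta)$ uniformly over $h,h'$ in the range with $|h-h'|\le p/\Lambda^3$.

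Fix a small $\varepsilon>0$. For each grid point $h$, choose $k=N^{1+o(1)}$ points $z_i$, spaced $3h$ apart, with $|F(z_i)-\frac12-\frac23t|\le1/\lambda$. Put
$$
g_i=(L-\Delta)\Big(\frac{z_i-\cdot}{h}\Big),\qquad v=\sigma^2f(m)h\ge\sigma^2p,\qquad\zeta=(1-\varepsilon)\sqrt{2v\log k/n}.
$$
Then $\int g_i^2\,dF\sim v$, $\int g_i\,dF=o(\eta)$ and $\int g_i\,dF_n=R_h(z_i)$. Also $\zeta\ge(1-\varepsilon-o(1))\eta$. By Lemma 6, the event considered in this step is contained, up to a negligible event, in the union over $h$ and $i$ of
$$
E_{h,i}=\Big\{\int g_i\,d(F_n-F)\ge\zeta,\ \ \hat F_n(z_i)-F_n(z_i)>(1-2\varepsilon)\eta,\ \ |F_n(z_i)-F(z_i)|\le\frac\Lambda{\sqrt n}\Big\}.
$$

Define $G$ by $dG\propto e^{\tau g_i}dF$, where $\tau=\zeta/v\to0$. This places a small bump at $z_i$. On $E_{h,i}$,
$$
d\mathbb P_F/d\mathbb P_G\le\exp\{-n\tau\zeta+(1+o(1))n\tau^2v/2\}=N^{-(1-\varepsilon)^2+o(1)}.
$$
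Lemma 5 with $u=F(z_i)$, together with (24), gives $\mathbb P_G(E_{h,i})\le N^{-c_0+C\varepsilon}$, where $C$ does not depend on $\varepsilon$. Therefore
$$
\sum_{h,i}\mathbb P_F(E_{h,i})\le N^{1-(1-\varepsilon)^2-c_0+C\varepsilon+o(1)},
$$
which tends to zero if $\varepsilon$ is small enough. $\square$

**Proof of Theorem 3.** Let $t=t_n$, so that $nt^4=\log n$. Let $F$ be continuous and suppose that $|F(x)-1/2|\le2n^{-1/4}$. Apply Lemma 5 with $G=F$, $u=F(x)$ and $\xi=2t^3$. The exponent there is $(-8+\frac49+\frac{32}9+o(1))\log n$. Together with (1), this gives
$$
\mathbb P(|\hat F_n(x)-F_n(x)|>2t^3)\le n^{-15/4+o(1)}, \tag{26}
$$
uniformly in $F$ and $x$.

For (i), apply (26) at points $z_i$ with $F(z_i)=i/n$ and $|i/n-1/2|\le2n^{-1/4}$. There are $O(n^{3/4})$ of them. By (6), outside a negligible event, $F_n$ increases by $O(\Lambda^2/n)=o(t^3)$ between consecutive points. The monotonicity of $\hat F_n$ and $F_n$ gives the result.

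For (ii), choose $k=n^{1/4+o(1)}$ disjoint intervals of $F$-mass $v=64t^2$ in $\{x:|F(x)-1/2|\le n^{-1/4}\}$. Since $\sqrt{2v\log k/n}\sim\sqrt{32}\,t^3$, Lemma 6 shows that, with probability tending to one, one of them satisfies $(F_n-F)(I)\ge5t^3$. Applying (26) at all the endpoints, we get $(\hat F_n-F)(I)\ge t^3$ with probability tending to one. The length of $I$ is asymptotic to $64t^2/f(m)$. Any density $\hat f_n$ of $\hat F_n$ then satisfies $\|\hat f_n-f\|\ge f(m)t/65$.

Finally, for $F\in\mathcal R_\beta$, the selector of Theorem 1(i) satisfies $\hat h_n\asymp t^2$ with probability tending to one. By (23) and (6) with $z=C\sqrt{\log n}$, we have $\|f_{nh}-\mathbb Ef_{nh}\|=O_P(t)$ uniformly over such bandwidths. The bias $\|\mathbb Ef_{nh}-f\|$ is $O(t^{2\beta})=o(t)$. $\square$
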